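# The Limits of Sketch-and-Lift: Exact Recovery Cutoffs for Averaged and Weighted Sketches

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sketch-and-lift accelerates the semidefinite relaxation of $K$-means by clustering a subsample and assigning the other points to the nearest centroid. Zhuang, Chen and Yang (2022) conjectured that averaging centroids over disjoint subsamples attains the information-theoretic threshold for exact recovery of a Gaussian mixture. We disprove this conjecture with a closed-form lower bound. The bound exceeds the optimal threshold once the dimension is of order $n\log n$, and in higher dimension it equals the threshold of a single subsample. It is sharp under an explicit condition that covers all subsample sizes up to $n^{2/3-c}$. We also find the sharp high-dimensional cutoff for the best data-dependent subsample, and we show that repeated reweighting cannot remove the dimension restriction of the method, contrary to a second conjecture.

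## 1 INTRODUCTION

The semidefinite programming (SDP) relaxation of $K$-means (Peng and Wei, 2007) recovers all labels of a balanced Gaussian mixture at the smallest possible separation (X. Chen and Yang, 2021). Its cost on large samples has motivated methods that solve it on a subsample and then extend the solution (Mixon and Xie, 2021; Zhuang, Chen and Yang, 2022; Clum et al., 2022).

The *sketch-and-lift* (SL) method of Zhuang, Chen and Yang, henceforth ZCY, clusters about $m=\gamma n$ of the $n$ points in $\mathbb R^p$. Its guarantee is that of the full SDP with $p$ replaced by $p/\gamma$. ZCY make three predictions about improving it.

1. Averaging the centroids of $1/\gamma$ disjoint sketches removes the factor $1/\gamma$ (their Conjecture 4.2).
2. No single sketch removes this factor (discussion after their Theorem 4.1).
3. Several rounds of weighted sampling remove their restriction $p\lesssim m^2$ (discussion after their Theorem 4.4).

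We show that the first and third predictions are false, and we prove a sharp form of the second.

Averaging fails although it estimates the centers as accurately as the full data allow. Each point contributes to the centroid chosen for it by its own sketch, which lowers its squared distance to that centroid by $2Kp/n$. The lift therefore tends to repeat the errors of the sketches. We determine when at least one such error survives.

Section 2 recalls the model and the SDP, and Section 3 describes the algorithms. Section 4 states the results, which Section 5 evaluates numerically. The supplement contains the proofs.

## 2 BACKGROUND

### 2.1 Gaussian mixture model

We observe $X_i=\mu_{z_i}+\epsilon_i$ for $i\in[n]$, with independent $\epsilon_i\sim N(0,\mathrm{Id}_p)$. Throughout, $K\ge2$ is fixed, each cluster $G_k=\{i:z_i=k\}$ has $n/K$ points, and $\|\mu_k-\mu_l\|=\Delta$ for all $k\ne l$. The last condition is automatic for $K=2$, and it is the configuration simulated by ZCY. *Exact recovery* means that the output is the true partition. We write "w.h.p." for "with probability tending to one", and set
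$$L=\log n,\qquad h=2Kp/n .$$

### 2.2 SDP relaxed $K$-means

For a data matrix $V$, the relaxation is
$$\max_Z\ \langle V^\top V,Z\rangle\quad\text{subject to}\quad Z\succeq0,\ \ Z\ge0,\ \ Z\mathbf 1=\mathbf 1,\ \ \operatorname{tr}Z=K. \tag{1}$$
As in ZCY, the solution is rounded by applying $K$-means to the rows of its top $K$ eigenvectors. Any constant-factor approximation may be used in this step. Ties are resolved using only the pairwise distances and independent randomness.

The information-theoretic cutoff of X. Chen and Yang (2021) and the single-sketch threshold of ZCY are, respectively,
$$\bar\Delta_*^2=4L\Big(1+\sqrt{1+\tfrac{h}{2L}}\Big),\qquad \bar\Delta_\gamma^2=4L\Big(1+\sqrt{1+\tfrac{h}{2\gamma L}}\Big).$$
Below the cutoff, the SDP has an exponentially small error rate (Fei and Chen, 2018; Giraud and Verzelen, 2019). J. Chen and Yang (2026) found the sharp exponent.

## 3 SKETCH-AND-LIFT ALGORITHMS

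### 3.1 Single and weighted sketches

SL includes each index $i$ in a sketch $T$ independently with probability $w_i$ and clusters $T$ by (1). It then assigns each point outside $T$ to the nearest resulting centroid. Plain SL uses $w_i=\gamma$. Weighted SL uses $w_i=\min\{1,m/(K\tilde n_k)\}$ when a preliminary partition puts $i$ in a cluster of size $\tilde n_k$. Multi-round weighted SL repeats this with its previous output as the preliminary partition.

Let $\bar X_{T,k}$ be the mean over $T\cap G_k$. We say that $T$ *lifts* if it meets every cluster and, for each $i\notin T$, the centroid nearest to $X_i$ is $\bar X_{T,z_i}$. Each of the three methods achieves exact recovery only if its last sketch lifts.

### 3.2 Multi-epoch sketch-and-lift (ME-SL)

Let $S=n/m=1/\gamma\ge2$ be an integer.

> **Algorithm 1 (ZCY, Algorithm 3).**
> 1. Split $[n]$ at random into blocks $T_1,\dots,T_S$ of size $m$.
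> 2. Cluster each block by (1) and rounding, and compute its centroids $\hat X_{s,1},\dots,\hat X_{s,K}$.
> 3. Order the centroids of each block to minimize $\sum_k\|\hat X_{s,k}-\hat X_{1,k}\|^2$. Set $\hat\mu_k=S^{-1}\sum_s\hat X_{s,k}$.
> 4. Assign every point to the nearest $\hat\mu_k$.

**Remark 3.1 (Reading of the algorithm).** ZCY leave the matching in step 3 implicit. Under our assumptions, the rule above finds the correct matching w.h.p. Their pseudocode can also be read as letting some points keep their block labels. Our lower bound covers this reading too, because it finds a point that is wrong both before and after step 4.

**Remark 3.2 (Related work on self-influence).** The pull of a point on its own centroid is a known obstacle in high dimension. It motivates the deletion of the Gram diagonal in Ndaoud (2022) and Abbe, Fan and Wang (2022). Silva-Sánchez and Lederman (2025) and Lederman et al. (2026) show that it can make nearly all partitions fixed points of Lloyd's algorithm. These results and the partial recovery bounds above do not determine the threshold of ME-SL. That requires a high-probability lower bound on the number of SDP errors, and the joint law of their margins within the block and in the full sample.

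## 4 EXACT RECOVERY CUTOFFS

Define
$$\Lambda(x)=\min_{0\le y\le h}\Big\{\frac{(x-y)^2}{8(x+h)}+\frac{y^2}{8(S-1)h}\Big\}, \tag{2}$$
and let $\bar\Delta^2_{\rm ME}$ solve $\Lambda(x)=L$. With $L'=L-\frac{h}{8(S-1)}$,
$$\bar\Delta_{\rm ME}^2=\begin{cases}h+4L'+4\sqrt{L'^2+hL'}&\text{if } p<4(S-1)(S-2)mL/K,\\[2pt] \bar\Delta_\gamma^2&\text{otherwise.}\end{cases} \tag{3}$$
The error exponent of a single block is
$$I=\frac{\Delta^4}{8(\Delta^2+Sh)}.$$

**Theorem 4.1 (Cutoff for exact recovery by ME-SL).** *Fix $\alpha\in(0,1)$. Suppose that $\Delta\ge\bar\Delta_*$, $m/L\to\infty$ and $m\Delta^4/p\to\infty$.*

*(i) If $\Delta^2\le(1-\alpha)\bar\Delta^2_{\rm ME}$, then w.h.p. ME-SL fails to achieve exact recovery.*

*(ii) If $\Delta^2\ge(1+\alpha)\bar\Delta^2_{\rm ME}$, then w.h.p. ME-SL achieves exact recovery, provided that for some fixed $c>0$,*
$$m^3e^{-2I}\le n^{2-c}. \tag{4}$$

Condition (4) is automatic in part (ii) in each of the following cases:

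- $m\le n^{2/3-c}$, which includes the linear-time choice $m=n^{2/7}$ of ZCY;
- $S\le11$, which includes their experimental baseline $S=10$;
- the second case of (3).

In the second case of (3), averaging $S$ sketches gives no improvement over the guarantee for one. For $S=2$ this holds in every dimension.

**Corollary 4.2 (The multi-epoch conjecture).** *Let $m/L\to\infty$ and fix $c>0$.*

*(a) Suppose $p\ge cnL$, and either $S=o(L)$ or $p/(nS)\to\infty$. Then there are a constant $\alpha>0$ and separations $\Delta^2\ge(1+\alpha)\bar\Delta_*^2$ at which ME-SL fails w.h.p.*

*(b) If $p=o(mL^2)$ and $m\le n^{2/3-c}$, then ME-SL succeeds w.h.p. whenever $\Delta^2\ge(1+\alpha)\bar\Delta_*^2$ for a fixed $\alpha>0$.*

Thus the conjecture fails for every fixed $S\ge2$ and also for $m=n^{2/7}$. As $p$ grows, $\bar\Delta_{\rm ME}^2/\bar\Delta_*^2$ tends to $\sqrt S$, which is $n^{5/14}$ in the latter case.

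**Remark 4.3 (What remains open).** The lower bound does not use (4), but we have not removed (4) from the upper bound. The assumption $m\Delta^4/p\to\infty$ ensures that each block labels most of its points correctly. We make no claim without it, since the outcome may then depend on how the blocks are matched.

We next allow an arbitrary sketch, which may depend on all the data and on the true labels. Put
$$L_\gamma=\log(1/\gamma),\qquad \bar\Delta^2_{\rm sel}=4\sqrt{KpL_\gamma/m}.$$

**Theorem 4.4 (Cutoff for the best single sketch).** *Fix $\alpha\in(0,1)$. Suppose $m\to\infty$, $\gamma\to0$ and $p/(mL_\gamma)\to\infty$.*

*(i) If $\Delta^2\le(1-\alpha)\bar\Delta^2_{\rm sel}$, then w.h.p. no set of at most $m$ points lifts.*

*(ii) If $\Delta^2\ge(1+\alpha)\bar\Delta^2_{\rm sel}$, then w.h.p. some set of at most $m$ points lifts.*

For $m=n^a$ and $p\gg mL$, we have $\bar\Delta^2_{\rm sel}\sim\sqrt{1-a}\,\bar\Delta_\gamma^2$. At $a=2/7$, no choice of weights or number of rounds can therefore lower the threshold of ZCY by more than 15.5%. For $m=n^{o(1)}$ their constant is optimal. Part (ii) shows that the bound is sharp for the lift step. Its construction uses the true labels, and we do not claim that the SDP would label that sketch correctly.

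**Theorem 4.5 (Dimension barrier for weighted SL).** *Suppose $m\to\infty$, $\gamma\to0$, $p/(m^2L_\gamma)\to\infty$ and $\Delta^2=o(p/m^{3/2})$. Let the weights depend arbitrarily on the data and on earlier rounds, subject to $\sum_iw_i\le m$ and $\sum_iw_i(1-w_i)\ge cm$ for a fixed $c>0$. Then w.h.p. the sampled sketch does not lift.*

Every round of weighted SL meets both conditions on the weights, because its largest estimated cluster has total weight $m/K$ and individual weights at most $\gamma$. If $p\gg m^2L$, then $\bar\Delta_\gamma^2=o(p/m^{3/2})$, so the method fails at every constant multiple of $\bar\Delta_\gamma^2$. Multiple rounds can thus relax $p\lesssim m^2$ by at most a factor $\log n$. The bias-corrected variant of ZCY equalizes the sampled cluster sizes and is not subject to this barrier.

## 5 NUMERICAL ILLUSTRATION

The table evaluates the three threshold formulas for $S=10$, in units of $\log n$.

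| $h/L$ | 0.5 | 2 | 8 | 32 | 57.6 |
|---|---|---|---|---|---|
| $\bar\Delta_*^2$ | 8.47 | 9.66 | 12.94 | 20.49 | 25.84 |
| $\bar\Delta_{\rm ME}^2$ | 9.34 | 12.69 | 22.80 | 51.23 | 72.00 |
| $\bar\Delta_\gamma^2$ | 11.48 | 17.27 | 29.61 | 54.75 | 72.00 |

The baseline experiment of ZCY has $h/L\approx0.53$ and $\Delta^2=1.44\bar\Delta_*^2$. There $\bar\Delta^2_{\rm ME}\approx1.1\bar\Delta_*^2$, so the success they observed is consistent with Theorem 4.1.

---

# Supplementary Material

## A PROOF OF MAIN RESULTS

### A.1 Auxiliary lemmas

The algorithms are translation invariant, so we take $\sum_k\mu_k=0$. Then $\langle\mu_k,\mu_l\rangle=\frac{\Delta^2}2(1\{k=l\}-1/K)$. Let $\Pi_0$ project onto the span of the centers. Let $X$ and $\mathcal E$ be the data and noise matrices, and put
$$H=X^\top X-p\,\mathrm{Id},\qquad H^0=\mathcal E^\top\mathcal E-p\,\mathrm{Id}.$$
A subscript $U\subset[n]$ restricts a matrix to the points in $U$. All $o(\cdot)$ bounds are deterministic and uniform over indices.

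A $d\times a$ standard Gaussian matrix $G$ satisfies $\|G^\top G-d\,\mathrm{Id}\|\le C(\sqrt{d(a+t)}+a+t)$ with probability at least $1-2e^{-t}$ (Vershynin, 2018, Theorem 4.6.1). Put $\lambda_U=|U|\log(en/|U|)$. By a union bound, with probability $1-O(n^{-4})$, every nonempty $U$ satisfies
$$\|H_U^0\|\le C(\sqrt{p\lambda_U}+\lambda_U),\quad \|\Pi_0\mathcal E_U\|\le C\sqrt{\lambda_U},\quad \|H_U\|\le C(\sqrt{p\lambda_U}+\lambda_U+|U|\Delta^2). \tag{5}$$

**Setting for Theorem 4.1.** The lemmas below use the standing assumptions of that theorem. It suffices to argue along subsequences. We therefore assume that $h/L$, $\Delta^2/L$ and $I/L$ converge in $[0,\infty]$, and write $\iota=\lim I/L$. Constants may depend on these limits. Define
$$\Gamma=\Delta^2+h,\quad\Gamma_S=\Delta^2+Sh,\quad\rho=\frac{\Gamma}{\Gamma_S},\quad\nu=(1-\rho)\Gamma,\quad\tau=(1-\rho)\Delta^2-h,\quad J=\frac{\tau_+^2}{8\nu}.$$
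The assumptions give $\Delta^2\ge8L$, $I\to\infty$ and $\sqrt{\Gamma_S}=o(\Delta^2)$. Also $p/m\le\Gamma_S\le S\Gamma$.

At $x=\Delta^2$, the expression minimized in (2) equals $I+(y-(1-\rho)\Delta^2)^2/(8\nu)$. Hence
$$\Lambda(\Delta^2)=I+J,\qquad J=\frac{h\,((S-2)\Delta^2-Sh)_+^2}{8(S-1)\Gamma\Gamma_S}. \tag{6}$$
When $J>0$ the minimizer is $y=h$, and solving the two resulting quadratics gives (3). The expression in (2) is jointly convex in $(x,y)$. So $\Lambda$ is convex with $\Lambda(0)=0$, and $\Lambda(x)/x$ is nondecreasing. Dropping the second term of (2) gives
$$\bar\Delta_{\rm ME}^2\le h+4L+4\sqrt{L^2+hL}. \tag{7}$$

We fix the blocks and draw $z$ uniformly from the balanced labelings, which is equivalent to drawing the blocks at random. We condition on the internal randomness of the block solver. Let $G_{s,k}=T_s\cap G_k$ have size $m_{s,k}$ and mean $\bar X_{s,k}$. We call these vectors *the means*. When a point $i$ is under discussion, $s$ is its block, $k=z_i$, and $l\ne k$. Set
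$$r_i=X_i-\bar X_{s,k},\qquad u=u_{s,kl}=\bar X_{s,k}-\bar X_{s,l},\qquad v=v_{kl}=\frac1S\sum_{s'}u_{s',kl}.$$
Given $z$, the residuals $r_i$ are Gaussian and independent of the means.

**Lemma A.1 (Block statistics).** *The following hold with probability $1-O(n^{-4})$. Parts (b)–(d) also hold with this probability conditionally on any $z$ satisfying (a).*

*(a) $m_{s,k}=(1+o(1))m/K$.*

*(b) For all indices, $\langle\bar X_{s,j},\mu_{j'}\rangle=\langle\mu_j,\mu_{j'}\rangle+o(\Delta)$ and*
$$\langle\bar X_{s,j},\bar X_{s',j'}\rangle=\langle\mu_j,\mu_{j'}\rangle+\frac{p}{m_{s,j}}1\{(s,j)=(s',j')\}+o(\sqrt{\Gamma_S}).$$

*(c) $\max_{i,j}|H_{ij}|\le C(\sqrt{pL}+\Delta^2)=o(m\Delta^2)$.*

*(d) $\|H^0_{T_s\cup T_{s'}}\|\le C(\sqrt{pm}+m)=o(m\Delta^2)$ and $\|\Pi_0\mathcal E_{T_s}\|\le C\sqrt m$.*

*Proof.* Part (a) is Hoeffding's inequality for sampling without replacement. In (b), Gaussian and Bernstein tails bound the linear noise terms by $C\Delta\sqrt{L/m}$ and the centered quadratic terms by $C(\sqrt{pL}+L)/m$. Part (c) follows from (5). Part (d) is the Gaussian matrix bound with $t=m$. ∎

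Part (b) gives $\|u\|^2\sim\Gamma_S$ and $\|v\|^2\sim\Gamma$. With $c_j=1\{j=k\}-1\{j=l\}$, it also gives
$$\langle\bar X_{s,j},u\rangle=\tfrac12\Gamma_S(c_j+o(1)),\qquad\langle\bar X_{s,j},v\rangle=\tfrac12\Gamma(c_j+o(1)). \tag{8}$$
Define the *block margin*
$$A_{il}=2\Big[H\Big(\frac{\mathbf 1_{G_{s,k}}}{m_{s,k}}-\frac{\mathbf 1_{G_{s,l}}}{m_{s,l}}\Big)\Big]_i=\Delta^2+2\langle r_i,u\rangle+o(\sqrt{\Gamma_S}).$$
The remainder depends only on $z$ and the means. Adding one independent $N(0,\mathrm{Id}/m_{s,k})$ vector to all residuals in $G_{s,k}$ makes them independent standard Gaussians. So w.h.p.
$$A_{il}=\Delta^2+2\|u\|(g_{il}+o(1)), \tag{9}$$
where, for each $l$, the $g_{il}$ are independent $N(0,1)$ variables given $z$ and the means.

Name the estimated clusters $\hat R_{s,1},\dots,\hat R_{s,K}$ of each block so as to agree best with $z$. Let $\hat z$ be the resulting labels, and put $\mathcal M=\{i:\hat z_i\ne z_i\}$ and $\mathcal M_s=\mathcal M\cap T_s$.

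The exponent in the next lemma is due to J. Chen and Yang (2026). We give a short primal proof of the form needed here, which is uniform over blocks and uses eigenvector rounding.

**Lemma A.2 (Upper bound on block errors).** *W.h.p., step 3 of Algorithm 1 agrees with this naming up to a global permutation, and*
$$\max_s|\mathcal M_s|=o(m),\qquad\max_s|\mathcal M_s|\le n^{o(1)}(1+me^{-I}),\qquad|\mathcal M|\le n^{1+o(1)}e^{-I}.$$
*In particular, $\mathcal M$ is empty if $\iota>1$.*

*Proof.* Fix a block and drop $s$. Let $Z$ solve (1), and let $P$ project onto the span of the true cluster indicators. Put
$$W=\sum_{z_i\ne z_j}Z_{ij},\qquad t=\operatorname{tr}((\mathrm{Id}-P)Z)=\sum_{z_i\ne z_j}\frac{Z_{ij}}{m_{z_i}}\le \frac{CW}m.$$
Let $R=\mathcal E(\mathrm{Id}-P)$ be the residual matrix. Since $P$ is feasible and the residuals sum to zero within each cluster,
$$0\ge\langle X^\top X,P-Z\rangle=\sum_{z_i\ne z_j}Z_{ij}\big(\tfrac12\|u_{z_iz_j}\|^2+2\langle r_i,u_{z_iz_j}\rangle\big)-\langle R^\top R,Z\rangle.$$
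By Lemma A.1, $\langle R^\top R,Z\rangle=pt+o(\Delta^2W)$ and $\|u_{kl}\|^2=\Delta^2+p/m_k+p/m_l+o(\Delta^2)$. The terms containing $p$ cancel. With $\xi_{il}=2\langle r_i,u_{z_il}\rangle/\Delta^2$, we obtain
$$\sum_{z_i\ne z_j}Z_{ij}(1+\xi_{iz_j}+\xi_{jz_i})\le o(W). \tag{10}$$
Chi-square and Gaussian tails give $\sum_{i,l}\xi_{il}^2\le Cm/I$ and $\max|\xi_{il}|\le C\sqrt{L/I}$ in all blocks. Cauchy–Schwarz in (10) yields $(1-o(1))W\le2\sqrt W(\sum\xi_{il}^2)^{1/2}$. Thus $W=o(m)$.

Now suppose $\iota>0$, so that the $\xi_{il}$ are bounded. Fix $\eta\in(0,1/3)$ and set
$$F=\{i:\min_l\xi_{il}<-\eta\},\qquad F_0=\{i:\min_l\xi_{il}<-1+2\eta\}.$$
Then $|F|=o(m)$. For $f_k=\mathbf 1_{F\cap G_k}$ we have $Pf_k=\delta_k\mathbf 1_{G_k}$ with $\delta_k=o(1)$. The matrix $(\mathrm{Id}-P)Z(\mathrm{Id}-P)$ is positive semidefinite with trace $t$. Expanding it gives, for $k\ne l$,
$$f_k^\top Zf_l\le|F|\,t+(\delta_k+\delta_l)W=o(W).$$
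The pairs meeting $F_0$ carry mass at most $2|F_0|$. Any pair that avoids $F_0$ and is not in $F\times F$ has coefficient at least $\eta$ in (10). Hence $W\le C_\eta|F_0|$.

For the rounding we follow Lei and Rinaldo (2015). Since $0\preceq Z\preceq\mathrm{Id}$, we have $\|Z-P\|_F^2\le2t$. The top eigenprojection $\hat P$ is the rank-$K$ projection nearest to $Z$, so $\|\hat P-P\|_F^2\le8t$. Clustering the eigenvector rows is equivalent to clustering the rows of $\hat P$. The matrix $\Theta$ of fitted centers therefore satisfies $\|\Theta-P\|_F^2\le Ct$.

Distinct rows of $P$ are at distance at least $\sqrt{2/m}$. All but $Cmt=o(m)$ rows of $\Theta$ lie within a third of this distance of the corresponding row of $P$. As $\Theta$ has at most $K$ distinct rows, these points are labeled correctly. Thus $|\mathcal M_s|\le CW$.

By (9), $|F_0|$ is at most a sum of $K$ binomial variables, each with at most $m$ trials and success probability at most $e^{-(1-3\eta)^2I}$. If $\iota>1$ and $\eta$ is small, all the sets $F_0$ are empty w.h.p. If $0<\iota\le1$, Chernoff's and Markov's inequalities give the last two bounds as $\eta\downarrow0$. If $\iota=0$, those bounds are trivial.

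Finally, each $\hat X_{s,k}$ is an average of about $m/K$ points, all but $o(m)$ of them from $G_k$. Lemma A.1(d) gives $\langle\hat X_{s,l},\hat X_{1,k}\rangle=\langle\mu_l,\mu_k\rangle+o(\Delta^2)$ for $s\ne1$ and all $k,l$. So the correct matching is optimal. ∎

Define
$$D_{il}=\|X_i-\hat\mu_l\|^2-\|X_i-\hat\mu_k\|^2,\qquad Q_i=\frac1n\max_j\big|[H(\mathbf 1_{\hat R_{s,j}}-\mathbf 1_{G_{s,j}})]_i\big|.$$

**Lemma A.3 (Expansion of the lift).** *W.h.p., for all $i$ and $l$,*
$$D_{il}=\Delta^2+2\langle r_i,v\rangle+h\big(1\{\hat z_i=k\}-1\{\hat z_i=l\}\big)+O(Q_i)+o(\Gamma).$$
*Moreover, step 4 labels all but $o(n)$ points correctly.*

*Proof.* Fix $j\in[K]$ and write $d_s=\hat X_{s,j}-\bar X_{s,j}=Xb$, where
$$b=\frac{\mathbf 1_{\hat R_{s,j}}-\mathbf 1_{G_{s,j}}}{|\hat R_{s,j}|}+\Big(\frac{m_{s,j}}{|\hat R_{s,j}|}-1\Big)\frac{\mathbf 1_{G_{s,j}}}{m_{s,j}}.$$
By Lemma A.2, $\|b\|_1=o(1)$ and $\|b\|_2^2=o(1/m)$. Lemma A.1(d) then gives $\|\Pi_0d_s\|=o(\Delta)$ and $\|(\mathrm{Id}-\Pi_0)d_s\|^2=o(S\Gamma)$.

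Given $z$, the vectors $(\mathrm{Id}-\Pi_0)d_s$ are independent. They are also symmetric, because applying $2\Pi_0-\mathrm{Id}$ to one block preserves its law and its pairwise distances. Truncate them at the norm bound above and apply Chebyshev's inequality. This gives $\|S^{-1}\sum_sd_s\|^2=o(\Gamma)$ w.h.p. By the triangle inequality, the same holds with any one summand omitted.

It follows that $\|\hat\mu_j\|^2=\|\mu_j\|^2+h/2+o(\Gamma)$, and the leading terms do not depend on $j$. Also, $X_i$ is independent of the other blocks given $z$, so
$$\Big\langle X_i,\frac1S\sum_{s'\ne s}d_{s'}\Big\rangle=O(\Delta+\sqrt L)\,o(\sqrt\Gamma)=o(\Gamma).$$
The block of $i$ contributes $S^{-1}\langle X_i,d_s\rangle=S^{-1}(pb_i+[Hb]_i)$. Here
$$pb_i/S=\tfrac h2\big(1\{\hat z_i=j\}-1\{k=j\}\big)+o(h).$$
We have $[H\mathbf 1_{G_{s,j}}]_i/m_{s,j}=\langle r_i,\bar X_{s,j}\rangle+O(\Delta^2)=O(\sqrt{L\Gamma_S}+\Delta^2)=O(S\Gamma)$. Hence $[Hb]_i/S=O(Q_i)+o(\Gamma)$. By (8), $2\langle X_i,v\rangle=2\langle r_i,v\rangle+\Gamma+o(\Gamma)$. Substituting these estimates into
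$$D_{il}=2\langle X_i,\hat\mu_k-\hat\mu_l\rangle+\|\hat\mu_l\|^2-\|\hat\mu_k\|^2$$
proves the expansion.

Since $\|H_{T_s}\|\le Cm\Delta^2$, we have $\sum_iQ_i^2\le C\Delta^4|\mathcal M|=o(n\Gamma^2)$. Also $\sum_{i,l}\langle r_i,v\rangle^2=O(n\Gamma)$ w.h.p. Thus all but $o(n)$ points have $D_{il}\sim\Gamma$ for every $l$. ∎

Let $V_s$ be the span of the means of block $s$. Put $v^\perp=\Pi_{V_s^\perp}v$ and $Y_{il}=2\langle r_i,v^\perp\rangle$. Let $\mathcal G$ be the tuple of the $S$ within-block Gram matrices, and let $\mathcal F$ be generated by $z$, $\mathcal G$ and the means. Note that $\hat z$, $A_{il}$ and $Q_i$ are functions of $(z,\mathcal G)$.

**Lemma A.4 (Conditional law of the lifted margin).** *Suppose $Sh\ge c\Delta^2$. W.h.p., $\|v^\perp\|^2=\nu+o(\Gamma)$ and*
$$\Delta^2+2\langle r_i,v\rangle-h=\tau+\rho A_{il}+Y_{il}+o(\Gamma).$$
*Given $\mathcal F$, the vector $(Y_{il})_{i\in G_{s,k}}$ has the law of $(2\|v^\perp\|\langle\tilde r_i,\omega\rangle)_i$, where $\omega$ is uniform on the unit sphere of $V_s^\perp$. The $\tilde r_i$ are $\mathcal F$-measurable, and w.h.p. $\langle\tilde r_i,\tilde r_j\rangle=p(1\{i=j\}+o(1))$.*

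*Proof.* By Lemma A.1(b) and $Sh\ge c\Delta^2$, the Gram matrix of the means of block $s$ has all eigenvalues of order $\Gamma_S$. By (8), $\langle\bar X_{s,j},v-\rho u\rangle=o(\Gamma)$. Hence $\|\Pi_{V_s}v-\rho u\|^2=o(\Gamma)$. This and a Gaussian tail bound for $r_i$ give the first two claims.

Given $z$ and the means, apply an orthogonal map of $V_s^\perp$ to the residuals of block $s$. This preserves their law and leaves $\mathcal G$ unchanged. Averaging over such maps gives the conditional law, with the $\tilde r_i$ any $\mathcal F$-measurable vectors having the inner products of the $\Pi_{V_s^\perp}r_i$. Bernstein's inequality estimates these inner products, since $p\ge cm\Delta^2/(2K)\gg L$. ∎

The next lemma starts from the one-point testing idea of Ndaoud (2022) and X. Chen and Yang (2021). A double-counting argument turns it into a high-probability statement that also locates the errors. Put $\beta=\Delta^2/\Gamma_S$ and $a_{il}=\beta A_{il}/2$.

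**Lemma A.5 (Many errors have small margin).** *Suppose $\iota<1$ and $Sh\ge c\Delta^2$. For every sufficiently small fixed $\eta>0$, w.h.p. at least $N=n^{1-\iota-3\eta}$ points $j\in\mathcal M$ satisfy $a_{j\hat z_j}\le2\eta L$.*

*Proof.* Since $\beta\Delta^2=8I=O(L)$, a change of $o(\Delta^2)$ in $A_{il}$ changes $a_{il}$ by $o(L)$.

**Step 1: changing one label.** Fix $z$ satisfying Lemma A.1(a) and a point $i$ with $z_i=1$. Let $z^{i\to2}$ be $z$ with this label changed to 2. Let $V'$ be the span of the means of the block computed without $i$, and let $u'$ be the difference of the first two of these means. Put $\theta=\mu_1-\mu_2$.

Consider the statistic formed by these means, $\Pi_{V'}X_i$, and $x=\|\Pi_{V'^\perp}X_i\|^2$. The residuals of the other points about these means are rotation invariant and independent of the means and $X_i$. So the conditional law of $\mathcal G$ given the statistic is the same under $z$ and $z^{i\to2}$. The likelihood ratio $\mathcal L$ of the statistic, for $z^{i\to2}$ against $z$, satisfies
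$$\log\mathcal L=-\langle\epsilon_i,\Pi_{V'}\theta\rangle-\tfrac12\|\Pi_{V'}\theta\|^2+\log\frac{f_{\delta_2}(x)}{f_{\delta_1}(x)}.$$
Here $f_\delta$ is the noncentral $\chi^2_d(\delta)$ density, $d=p-K$, and $\delta_j=\|\Pi_{V'^\perp}\mu_j\|^2\le\Delta^2$. The probabilistic estimates in this step hold with $\mathbb P_z$-probability $1-O(n^{-4})$.

We have $f_\delta(x)/f_0(x)=e^{-\delta/2}\Psi(\delta x)$, where $\Psi(y)=\sum_j\psi_jy^j$ and $\psi_j=1/(4^jj!\,(d/2)_j)$ with the rising factorial. Thus $\Psi'(y)=\sum_j\psi_jy^j/(2d+4j)\le\Psi(y)/(2d)$. Under the weights $\psi_jy^j/\Psi(y)$, the mean of $j$ is $y\Psi'/\Psi\le y/(2d)$. Jensen's inequality gives $\Psi'/\Psi\ge1/(2d+2y/d)$. Integrating both bounds,
$$\Big|\log\frac{f_\delta(x)}{f_0(x)}\Big|\le\frac\delta2\Big|\frac xd-1\Big|+\frac{\delta^2x^2}{4d^3}.$$
This is $o(L)$, because $x=d+O(\sqrt{pL}+\Delta^2)$ and $\Delta^4/p=8I\Gamma_S/p=O(L/m)$.

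Lemma A.1(b) applies to the means computed without $i$, and each of them has inner product $o(\Delta^2)$ with $\theta-\beta u'$. As in Lemma A.4, $\|\Pi_{V'}\theta-\beta u'\|^2=o(I)$. Therefore
$$\log\mathcal L=-\beta\langle\epsilon_i,u'\rangle-\beta\Delta^2/2+o(L).$$
Removing $i$ changes the weights defining $A_{i2}$ by $O(1/m)$ in $\ell_1$. Lemma A.1(b,c) then gives $A_{i2}=\Delta^2+2\langle\epsilon_i,u'\rangle+o(\Delta^2)$, so $\log\mathcal L=-a_{i2}+o(L)$. Hence, for every set $E$ of values of $\mathcal G$ on which $a_{i2}(z,\mathcal G)\le\eta L$,
$$\mathbb P_z(\mathcal G\in E)\le n^{2\eta}\,\mathbb P_{z^{i\to2}}(\mathcal G\in E)+O(n^{-4}). \tag{11}$$

**Step 2: many labels can be changed.** Let
$$\mathcal A(z,\mathcal G)=\{i:z_i=\hat z_i=1,\ |a_{i2}|\le\eta L\}.$$
By (9), $a_{i2}=4I+(1+o(1))\sqrt{8I}\,(g_{i2}+o(1))$. If $\iota=0$, then w.h.p. all points of $G_1$ have $|a_{i2}|\le\eta L$, while $|\mathcal M|=o(n)$. If $\iota>0$ and $\eta<4\iota$, the number of such points is w.h.p.
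$$n^{1-(4\iota-\eta)^2/(16\iota)+o(1)}\ge n^{1-\iota+\eta/4},$$
while $|\mathcal M|\le n^{1-\iota+o(1)}$. In both cases $|\mathcal A|\ge n^{1-\iota}/(2K)$ w.h.p.

**Step 3: double counting.** Let $\mathcal B$ be the set of pairs $(z,\mathcal G)$ with $z$ balanced such that:

- Lemma A.1(a) holds, and Lemma A.1(c) holds within blocks;
- each block has at most $m/(10K)$ errors;
- fewer than $N$ errors $j$ have $a_{j\hat z_j}\le2\eta L$.

It suffices to show $\mathbb P(\mathcal B)\to0$. Fix $\mathcal G$ and a labeling $z'$ with cluster sizes $(n/K-1,n/K+1,n/K,\dots)$. Call $i$ *admissible* if $z'_i=2$, $(z'^{\,i\to1},\mathcal G)\in\mathcal B$ and $i\in\mathcal A(z'^{\,i\to1},\mathcal G)$. We claim that at most $N+1$ indices are admissible.

Take admissible $i\ne j$, and put $z=z'^{\,i\to1}$ and $\tilde z=z'^{\,j\to1}$. The block partitions depend only on $\mathcal G$. The labelings $z$ and $\tilde z$ differ in two places and both have few errors, so they give the same $\hat z$. Thus $\hat z_j=1$ while $z_j=2$. The weights defining $A_{j1}(z,\mathcal G)$ and $-A_{j2}(\tilde z,\mathcal G)$ differ by $O(1/m)$ in $\ell_1$, so
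$$a_{j1}(z,\mathcal G)=-a_{j2}(\tilde z,\mathcal G)+o(L)\le2\eta L.$$
Every admissible $j\ne i$ is therefore one of the fewer than $N$ small-margin errors of $z$. This proves the claim.

Apply (11) with $E=\{\mathcal G:(z,\mathcal G)\in\mathcal B,\ i\in\mathcal A(z,\mathcal G)\}$, sum over $i$, and average over $z$. There are fewer labelings $z'$ than balanced labelings, so
$$\mathbb E\big[|\mathcal A|\,1_{\mathcal B}\big]\le n^{2\eta}(N+1)+O(n^{-3}).$$
For $3\eta<1-\iota$, Step 2 and Markov's inequality give $\mathbb P(\mathcal B)\le Cn^{-\eta}+o(1)$. ∎

### A.2 Proof outline for Theorem 4.1

The blocks make about $ne^{-I}$ errors, and many of them have small block margin. By Lemmas A.3 and A.4, an error with block margin zero survives the lift when $\tau+Y_{il}<0$. Given $\mathcal F$, this has probability about $e^{-J}$. The transition is therefore at $I+J=L$. It remains to control $Q_i$ and to handle all errors simultaneously.

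### A.3 Proof of Theorem 4.1(i)

**Step 1: range of the parameters.** Since $\Lambda(x)/x$ is nondecreasing, $I+J\le(1-\alpha)L$. By (7) and $8L\le\Delta^2\le(1-\alpha)\bar\Delta_{\rm ME}^2$, we have $h\ge cL$ and $\Delta^2\le Ch$. So Lemmas A.4 and A.5 apply.

**Step 2: selecting errors.** Fix a small $\eta>0$. We claim that w.h.p. the $\mathcal F$-measurable set
$$\mathcal M^*=\{i\in\mathcal M:\ \rho A_{i\hat z_i}\le C\eta\Gamma,\ Q_i\le\eta\Gamma\}$$
has at least $\frac12n^{1-\iota-3\eta}$ elements, where $C$ does not depend on $\eta$.

The vectors defining $Q_i$ are supported on $\mathcal M_s$ and have entries in $\{0,\pm1\}$. By (5), $\|H_{\mathcal M_s}\|^2\le Cn|\mathcal M_s|\Gamma^2$. Thus $\sum_{i\in\mathcal M_s}Q_i^2\le C\Gamma^2|\mathcal M_s|^2/n$, and
$$\#\{i\in\mathcal M:Q_i>\eta\Gamma\}\le C\eta^{-2}\,|\mathcal M|\max_s|\mathcal M_s|/n. \tag{12}$$
If $\iota>0$, the right side is at most $n^{1-2\iota+o(1)}$, which is negligible for $3\eta<\iota$. The errors supplied by Lemma A.5 satisfy $A_{i\hat z_i}\le\eta L\Delta^2/(2I)\le C\eta\Gamma$, so the claim follows.

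If $\iota=0$, the right side of (12) is $o(|\mathcal M|)$. Also $\rho\le I/L\to0$, because $\Delta\ge\bar\Delta_*$ means $\Delta^4\ge8\Gamma L$. Every point then satisfies $\rho A_{il}\le\rho\Delta^2+C\sqrt{\rho\Gamma L}=o(\Gamma)$. The claim again follows from Lemma A.5.

**Step 3: one error survives.** For $i\in\mathcal M^*$ and $l=\hat z_i$, Lemmas A.3 and A.4 give
$$D_{il}\le\tau+Y_{il}+C\eta\Gamma. \tag{13}$$
Suppose first that $h/L\to\infty$. Then (7) gives $\Delta^2\le(1-\alpha+o(1))h$, so $\tau\le-(\alpha/2-o(1))\Gamma$. Also $\max|Y_{il}|\le C\sqrt{L\Gamma}=o(\Gamma)$. The right side of (13) is negative for small $\eta$.

Otherwise $h\asymp\Gamma\asymp\nu\asymp L$, and $I\to\infty$ forces $S=o(L)$. Some $\mathcal F$-measurable choice of block $s$ and pair $(k,l)$ accounts for at least $n^{1-\iota-4\eta}$ points of $\mathcal M^*$. In Lemma A.4, write $\omega=g/\|g\|$ with $g$ standard Gaussian, so that $\|g\|^2\sim p$ w.h.p. The variables $\langle\tilde r_i,g\rangle/\|\tilde r_i\|$ are standard normal with correlations $o(1)$. Slepian's inequality, applied against an equicorrelated vector, shows that w.h.p. one of these points has
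$$Y_{il}\le-(1-o(1))\sqrt{8\nu(1-\iota-4\eta)L}.$$
On the other hand, $\tau\le\sqrt{8\nu J}\le\sqrt{8\nu(1-\iota-\alpha+o(1))L}$. For small $\eta$, (13) gives $D_{il}<0$.

In both cases some point is mislabeled in its block and again by the lift. All but $o(n)$ points receive their true labels, so no permutation of the labels repairs the output. ∎

### A.4 Proof of Theorem 4.1(ii)

**Step 1: removing $Q_i$.** Now $I+J\ge(1+\alpha)L$. By Lemmas A.1 and A.2 and condition (4),
$$Q_i\le\frac{C|\mathcal M_s|(\sqrt{pL}+\Delta^2)}n\le o(\Gamma)+\sqrt{\frac pm}\cdot\frac{n^{o(1)}\sqrt{m+m^3e^{-2I}}}{n}=o(\Gamma).$$

**Step 2: two simple cases.** If $\iota>1$, there are no block errors, and $D_{il}=\Gamma+2\langle r_i,v\rangle+o(\Gamma)$. Since $\Gamma\ge8I$, a Gaussian union bound shows that all $D_{il}$ are positive.

Now let $\iota\le1$, so that $J\ge(\alpha-o(1))L$. At separation $\bar\Delta_{\rm ME}$, the block exponent is at most $I/(1+\alpha)<L$. The corresponding value of $J$ is therefore positive, and (6) gives $\bar\Delta^2_{\rm ME}>h$. Thus $\Delta^2\ge(1+\alpha)h$. If $\Delta^2/L\to\infty$, then $\max|\langle r_i,v\rangle|=o(\Gamma)$ and $D_{il}\ge\Delta^2-h-o(\Gamma)>0$.

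**Step 3: the case $\Gamma\asymp L$.** From $\tau\le\nu\le\Gamma$ and $\tau^2=8\nu J$, we get $\tau\asymp\nu\asymp L$. So $1-\rho$ is bounded below, and Lemma A.4 applies. There are three ways to have $D_{il}\le0$.

*First, $\hat z_i\ne l$.* This requires $\Delta^2+2\langle r_i,v\rangle\le o(L)$, which has probability at most $\exp(-\Delta^4/(8\Gamma)+o(L))$. Taking $y=0$ in (2) shows that $\Delta^4/(8\Gamma)\ge I+J$. A union bound excludes this case.

*Second, $\hat z_i=l$ and $A_{il}\ge0$.* This requires $Y_{il}\le-\tau+o(L)$. On the unit sphere of $\mathbb R^d$ we have $\mathbb P(\omega_1\ge t)\le e^{-dt^2/2}$, so the conditional probability given $\mathcal F$ is at most $e^{-J+o(L)}$. Summing over $\mathcal M$ gives $n^{1+o(1)}e^{-I-J}\to0$.

*Third, $\hat z_i=l$ and $A_{il}<0$.* This requires $\tau+\rho A_{il}+Y_{il}\le o(L)$. Put $\lambda=\tau/(4\nu)$ and $\lambda'=\Delta^2/(4\Gamma_S)$. Since $\lambda'\ge\rho\lambda$, the event implies
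$$\lambda'A_{il}+\lambda(\tau+Y_{il})\le o(L).$$
Given $z$ and the means, $A_{il}$ and $Y_{il}$ are independent Gaussians, because $u\perp v^\perp$. Up to factors $1+o(1)$, their means are $\Delta^2$ and $0$ and their variances are $4\Gamma_S$ and $4\nu$. The exponential Markov inequality bounds the probability by $e^{-I-J+o(L)}$. A union bound completes the proof. ∎

**The cases listed after (4).** The case $m\le n^{2/3-c}$ is immediate. In the second case of (3), we have $I\ge L$. For $S\le11$, put $y=h/\Delta^2$ in (6) to get
$$\frac JI\le\frac{y(S-2-Sy)_+^2}{S-1}\le\frac{4(S-2)^3}{27S(S-1)}<0.99.$$
Hence $I\ge L/1.99$, which implies (4).

### A.5 Proof of Corollary 4.2

(a) For fixed $h$, the function $\Lambda$ is nonincreasing in $S$. So $\bar\Delta^2_{\rm ME}$ is at least its value at $S=2$, which is $4L(1+\sqrt{1+h/L})$. Since $h\ge cL$, this exceeds $\bar\Delta_*^2$ by a factor bounded away from one. For small $\alpha$, the choice $\Delta^2=(1-\alpha)\bar\Delta_{\rm ME}^2$ thus satisfies $\Delta^2\ge(1+\alpha)\bar\Delta_*^2$.

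To apply Theorem 4.1(i), we check that $\Delta^4/(Sh)\to\infty$. If $S=o(L)$, this follows from $\Delta^4\ge8hL$. If $h/S\to\infty$, it follows from $\bar\Delta_\gamma^4\ge8ShL$ and $\bar\Delta^2_{\rm ME}\ge\min\{h,\bar\Delta_\gamma^2\}$. The latter holds because $J=0$ when $\Delta^2\le h$.

(b) Here $h=o(L)$, so (7) gives $\bar\Delta^2_{\rm ME}\le(1+o(1))\bar\Delta_*^2$. Also $m\Delta^4/p\ge64mL^2/p\to\infty$. Theorem 4.1(ii) applies. ∎

### A.6 Proof of Theorem 4.4

Put $\varepsilon=\sqrt{mL_\gamma/p}\to0$. Then $\bar\Delta^2_{\rm sel}=4\sqrt K L_\gamma/\varepsilon$ and $p/m=L_\gamma/\varepsilon^2$.

For large $n$, there are at most $e^{3mL_\gamma}$ sets of size at most $2m$. Suppose a bounded number of standard Gaussian vectors $g$, each with a fixed unit vector $e$, are attached to each such set. By a union bound, w.h.p. they all satisfy
$$|\langle g,e\rangle|\le C\varepsilon\sqrt p,\qquad\|g-\langle g,e\rangle e\|^2=(1+O(\varepsilon))p. \tag{14}$$

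**Step 1: the lower bound.** Let $|T|\le m$ and $m_k=|T\cap G_k|\ge1$. Let $k,l$ index the two smallest sizes, so that $q=1/m_k+1/m_l\ge2K/m$. Write $\theta=\mu_k-\mu_l$ and $u_T=\bar X_{T,k}-\bar X_{T,l}=\theta+\sqrt q\,g$. By (14), simultaneously for all $T$,
$$\kappa_T:=\frac{\langle\theta,u_T\rangle}{2\|u_T\|}\le(1+o(1))\frac{\Delta^2}{2\sqrt{qp}}+C\varepsilon\Delta\le(1-\alpha/2)\sqrt{2L_\gamma}.$$
Consider the hyperplane bisecting the two centroids. The distances from $\mu_k$ and $\mu_l$ to it, signed positive on the correct side, sum to $2\kappa_T$. So one of them is at most $\kappa_T$.

Condition on the points of $T$, and suppose they satisfy the displayed bound. Each other point of that cluster lies on the wrong side independently, with probability at least $1-\Phi(\kappa_T)\ge\gamma^{1-\alpha/2}$. Hence $T$ lifts with probability at most $\exp(-m\gamma^{-\alpha/2}/(2K))$. Since $\gamma^{-\alpha/2}\gg L_\gamma$, a union bound over $T$ proves (i).

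**Step 2: an initial sketch.** For (ii), we adapt the alteration argument for dominating sets (Alon and Spencer, 2016). Fix a small $\eta>0$, and let $T_0$ contain the first $m_0=\lfloor(1-\eta)m/K\rfloor$ points of each cluster. For $i\notin U$ and $l\ne z_i$, define
$$\phi_{il}(U)=\frac2{m_0}\sum_{j\in U}\big(1\{z_j=z_i\}-1\{z_j=l\}\big)\langle X_i,X_j\rangle.$$
Given the points of $T_0$, the variable $\phi_{il}(T_0)$ is Gaussian. W.h.p. its mean is $(1+o(1))\Delta^2$ and its variance is $(4+o(1))(\Delta^2+2p/m_0)$. For small $\eta$, the probability that it is at most $2\eta\Delta^2$ is then bounded by
$$\exp\Big(-\frac{(1-3\eta)^2\Delta^4}{8(\Delta^2+2p/m_0)}\Big)\le\gamma^{1+\alpha}.$$
By Markov's inequality, w.h.p. the set $B_0=\{i\notin T_0:\min_l\phi_{il}(T_0)\le2\eta\Delta^2\}$ has size at most $N_0=m\gamma^{\alpha/2}$.

**Step 3: repairing the sketch.** While $B_t$ is nonempty, add to the sketch a set $U_t\supset B_t$ of unused points, with exactly $|B_t|$ points from each cluster. Let $B_{t+1}$ consist of the points still unused for which $\max_l|\phi_{il}(U_t)|>2^{-t-1}\eta\Delta^2$.

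We claim that $|B_t|\le N_t:=8^{-t}N_0$ on the event (5). If this first fails at $t+1$, then $N_t\ge1$, and we may choose $B\subset B_{t+1}$ with $N_t/8<|B|\le N_t$. Then
$$\frac{N_t}8\,4^{-t-1}\eta^2\Delta^4\le\sum_{i\in B}\sum_l\phi_{il}(U_t)^2\le\frac{CN_t}{m^2}\|H_{U_t\cup B}\|^2.$$
We have $\lambda_{U_t\cup B}\le CN_t(L_\gamma+t)$, $pL_\gamma/m\le\Delta^4$ and $L_\gamma\le\Delta^2$. So (5) gives $\|H_{U_t\cup B}\|^2\le C(1+t)^2mN_t\Delta^4$. Therefore $\eta^2\le C(1+t)^22^{-t}\gamma^{\alpha/2}$, which is false for large $n$, uniformly in $t$.

The process thus stops after adding at most $2KN_0=o(m)$ points. The final set $T$ has the same number $m'\sim m_0$ of points in each cluster, and $|T|\le m$. Every $i\notin T$ satisfies $\phi_{il}(T)\ge\eta\Delta^2$.

It remains to compare the centroid norms. In $\|\bar X_{T,k}\|^2$, the term linear in the noise is $O(\Delta\sqrt{L_\gamma})$ by (5). The centered quadratic term is $O_{\mathbb P}(\sqrt p/m)$ on $T_0$. The added points change it by at most $C\|H_T^0\|\sqrt{mN_0}/m^2=o(\Delta^2)$. Hence w.h.p. $\|\bar X_{T,k}\|^2=\|\mu_k\|^2+p/m'+o(\Delta^2)$, and
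$$\|X_i-\bar X_{T,l}\|^2-\|X_i-\bar X_{T,z_i}\|^2=\frac{m_0}{m'}\phi_{il}(T)+o(\Delta^2)>0.$$
So $T$ lifts. ∎

### A.7 Proof of Theorem 4.5

**Step 1: a set that lifts is nearly balanced.** Suppose $T$ lifts, $|T|\le2m$, and $m_k\le m_l$. Let $\bar Y$ be the mean of the $n'\ge m_k$ points of $G_k\setminus T$. The nearest-centroid inequality is affine in $X_i$, so averaging it gives
$$\|\bar Y-\bar X_{T,k}\|^2\le\|\bar Y-\bar X_{T,l}\|^2.$$
For fixed $T$, both differences are spherical Gaussian vectors. By (14), simultaneously for all such $T$,
$$(1-C\varepsilon)\Big(\frac p{m_k}+\frac p{n'}\Big)\le(1+C\varepsilon)\Big(\frac p{m_l}+\frac p{n'}\Big)+2\Delta^2.$$
Rearranging gives $m_l-m_k\le C(\varepsilon m+m^2\Delta^2/p)=o(\sqrt m)$.

**Step 2: the sampled set is less balanced.** The sampled sketch has at most $2m$ points w.h.p. Condition on the data and the weights. For some $k\ne l$, the difference $m_k-m_l$ is a sum of independent bounded variables with variance at least $cm/K$. By the Berry–Esseen theorem, it lies in any given interval of length $o(\sqrt m)$ with probability $o(1)$. Together with Step 1, this shows that w.h.p. the sketch does not lift. ∎
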